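# Predicting nearly as well as the best mixture of prunings: the minimax regret of a decision graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a universal constant factor, the minimax square-loss regret against the best convex combination of prunings, for every acyclic decision graph and every number of trials $T$. It is $\min_{k\ge0}\{T/(k+1)+\log\Omega_k\}$, where $\Omega_k$ is the number of distinct averages of $k$ prunings, a value of the order polynomial of the graph. This can be polynomially smaller than the bounds of both exponentiated gradient and on-line least squares. For planar graphs we give a polynomial-time algorithm whose regret is optimal up to a factor logarithmic in the size of the graph.

## 1. Introduction

A large decision tree contains exponentially many smaller predictors, its prunings. Helmbold and Schapire [11] showed how to compete on-line with all of them at once. Takimoto and Warmuth [21] extended the method to planar directed acyclic graphs (dags). In their model an instance is a path from the source to the sink, and each edge on the path offers a prediction. A pruning is a set of edges that meets every path exactly once, and it predicts as the common edge does.

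Takimoto and Warmuth also set a harder goal: competing with the best *mixture*, or convex combination, of prunings. Their simulation of the exponentiated gradient (EG) algorithm [13] gives square-loss regret $O(\sqrt{T\log N})$ over $T$ trials, where $N$ is the number of prunings. A mixture can also be described by one parameter for each of the $n$ inner nodes, so on-line least squares [1,23] gives regret $O(n\log T)$. Each bound depends on the graph through a single number.

In this paper we ask which property of the graph determines the cost of mixing its prunings. Let $\Omega_k$ be the number of ways to label the inner nodes with $0,\dots,k$ so that labels never decrease along an edge. As a function of $k+1$, this is the order polynomial of the reachability order [20]. We show that for every dag, planar or not, the minimax regret is within a universal constant factor of

$$B_T(G)=\min_{k\ge 0}\Big\{\frac{T}{k+1}+\log\Omega_k\Big\}.\tag{1}$$

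For example, connect the source to the sink by one path with $T$ inner nodes and by $\lfloor\sqrt T\rfloor$ paths with one inner node each. The EG bound is of order $T^{3/4}$ and the least squares bound is trivial, whereas $B_T(G)=\Theta(\sqrt T\log T)$.

The upper bound is short. By Maurey's sampling argument [17], a mixture can be replaced by an average of $k$ prunings, and there are only $\Omega_k$ such averages. Our main contribution is that this argument is tight for every graph and every horizon. The proof distinguishes two reasons why $\Omega_k$ may be large. There may be many labelings of one fixed set of nodes with no long chain; then we use a volume argument based on the entropy method of [4,12]. Otherwise there are many choices of the nodes at which the labels increase. Then we show that a single path passes through many independent nodes that are central in the sense of Linial and Saks [16], and that the adversary can find such a path repeatedly.

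The closest earlier result concerns a graph that is a single path. This is on-line convex aggregation of experts, for which Gerchinovitz and Yu [7] obtained nearly tight rates, also using Maurey's argument. Rakhlin and Sridharan [18] bound the minimax regret of general classes in terms of sequential complexities, which remain to be evaluated for any particular class. Fan et al. [5] show that the rate $\sqrt{T\log N}$ is nearly optimal on every combinatorial set under linear losses. The example above shows that our problem behaves differently.

If the edge predictions along each path are restricted to step functions, we obtain on-line isotonic regression. Kotłowski et al. [15] solved it on a line by aggregating discretized monotone functions, and Han et al. [9] give statistical bounds on dags. That restriction changes the rate: on a long path it is about $T^{1/3}$ rather than $\sqrt T$.

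Section 2 fixes the model, and Section 3 proves the upper bound with an inefficient algorithm. Section 4 contains two counting lemmas, from which Section 5 derives the lower bound. Section 6 gives an efficient algorithm for planar dags with $m$ edges whose regret is within a factor $O(\log m)$ of the minimax value.

## 2. On-line prediction with mixtures of prunings

A *decision dag* $G=(V,E)$ is an acyclic graph with a source $\mathtt s$ and a sink $\mathtt t$ in which every node lies on an $\mathtt s$–$\mathtt t$ path. Let $X=V\setminus\{\mathtt s,\mathtt t\}$, $n=|X|$ and $m=|E|$. We assume $n\ge1$, since otherwise there is only one pruning. Throughout, $\log$ and entropies are in base 2.

In trial $t$ the learner receives an $\mathtt s$–$\mathtt t$ path $P_t$ and predictions $\xi_t(e)\in[0,1]$ for $e\in P_t$. As in [21], these predictions may change from trial to trial. The learner predicts $\hat y_t\in[0,1]$, observes $y_t\in[0,1]$, and loses $(\hat y_t-y_t)^2$. A pruning $R$ predicts $\xi_t(e)$, where $R\cap P_t=\{e\}$. A mixture $\boldsymbol u$ is a probability vector on the prunings and predicts the corresponding average.

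The *regret* is the total loss of the learner minus that of the best mixture. Let $\mathrm{Reg}_T(G)$ be the infimum over learners of the worst-case regret in $T$ trials. Since the loss is convex, it suffices to consider deterministic learners.

The quantity $\mathrm{Reg}_T(G)$ is nondecreasing in $T$, since one can append a trial whose edge predictions and outcome are all 0. It is subadditive, since the learner can restart. Hence

$$\mathrm{Reg}_\tau(G)\le\lceil \tau/T\rceil\,\mathrm{Reg}_T(G)\qquad(\tau,T\ge1).\tag{2}$$

Write $v'\le v$ if $v$ is reachable from $v'$. Chains and antichains refer to this order, and *monotone* means nondecreasing in it. A monotone $x:X\to[0,1]$ is extended by $x(\mathtt s)=0$ and $x(\mathtt t)=1$. We put

$$p_t(x)=\sum_{e=(v',v)\in P_t}\xi_t(e)\,\big(x(v)-x(v')\big).\tag{3}$$

For $S\subseteq X$, let $\Omega_k(S)$ be the number of monotone functions $S\to\{0,\dots,k\}$. Write $\Omega_k=\Omega_k(X)$ and $\psi(k)=\log\Omega_k$.

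A nonnegative monotone function on $S$ extends to $X$: at $v$, take its largest value on nodes $v'\le v$, or 0 if there are none. Thus $\Omega_k(S)\le\Omega_k$. Also, $\Omega_1(S)$ is the number of antichains of $S$, since a monotone 0/1 function is specified by its maximal zeros.

**Proposition 1.** *The mixtures predict as the functions $p_t(x)$ with $x:X\to[0,1]$ monotone, and every such $x$ arises from a mixture. The averages of $k$ prunings give exactly those $x$ with values in $\{0,1/k,\dots,1\}$.*

**Proof.** For a pruning $R$, let $x_R(v)$ be the number of edges of $R$ on a path from $\mathtt s$ to $v$. This does not depend on the path, because all such paths can be completed by the same path to $\mathtt t$. The function $x_R$ is monotone and 0/1-valued, and $R$ consists of the edges on which it increases. So $R$ predicts $p_t(x_R)$. Conversely, the edges on which a monotone 0/1 function increases form a pruning.

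The mixture $\boldsymbol u$ predicts $p_t(\sum_Ru_Rx_R)$. The remaining claims follow from $x=\int_0^1\mathbf 1[x>\theta]\,d\theta$. □

## 3. An inefficient algorithm

For the square loss on $[0,1]$, Vovk's aggregating algorithm has regret at most $\frac12\ln M$ against $M$ experts [22,23]. We use it with one expert for each of the $\Omega_k$ averages of $k$ prunings.

**Theorem 2.** *For every decision dag $G$ and every $T\ge1$, $\mathrm{Reg}_T(G)\le B_T(G)$.*

**Proof.** Let $k\ge1$, and fix a sequence of trials and a mixture $\boldsymbol u$. Draw $k$ prunings independently from $\boldsymbol u$. In each trial their average prediction has mean equal to the prediction of $\boldsymbol u$ and variance at most $1/(4k)$. So some expert loses at most $T/(4k)$ more than $\boldsymbol u$. The regret is therefore at most

$$T/(4k)+\tfrac12\ln\Omega_k\le T/(k+1)+\psi(k).$$

The term $k=0$ of (1) is the trivial bound $T$. □

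## 4. Counting monotone functions

A set of nodes is an *$r$-family* if each chain in it has at most $r$ nodes. Fix an integer $K\ge1$ and define

$$\Delta=\max\{\log\Omega_K(F): F\subseteq X\text{ is a $K$-family}\}.$$

Then $1\le\Delta\le\psi(K)$. The first lemma shows that, up to an error $\Delta$, dividing the number of labels by $q$ divides $\psi$ by at least $q$.

**Lemma 3.**

(a) *A set $S\subseteq X$ contains at most $\Omega_r(S)$ $r$-families. Every $K$-family has at most $\Delta$ nodes.*

(b) *If $q\ge1$ and $r\ge0$ are integers with $qr\le K$, then $\psi(r)\le\psi(K)/q+\Delta$.*

**Proof.** For a monotone $f:S\to\{0,\dots,r\}$, let

$$J(f)=\{v\in S: f(v)>0\text{ and }f(v)>f(v')\text{ for all }v'<v\text{ in }S\}.$$

This is the support of the image of $f$ under Stanley's transfer map [20]. It is an $r$-family. For any $J$ with $J(f)\subseteq J\subseteq S$ we have

$$f(v)=\max\big(\{0\}\cup\{f(v'):v'\in J,\ v'\le v\}\big).\tag{4}$$

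Indeed, if $f(v)>0$, then a minimal $v'\le v$ with $f(v')=f(v)$ belongs to $J(f)$.

(a) For an $r$-family $F\subseteq S$, let $f_F(v)$ be the largest size of a chain in $\{v'\in F:v'\le v\}$. Then $J(f_F)=F$, so $F\mapsto f_F$ is injective. All subsets of a $K$-family $F$ are $K$-families, and hence $2^{|F|}\le\Omega_K(F)\le2^\Delta$.

(b) Let $f_1,\dots,f_q:X\to\{0,\dots,r\}$ be monotone. Their sum $f$ is monotone with values in $\{0,\dots,K\}$, and $J(f_i)\subseteq J(f)$. By (4), each $f_i$ is determined by its restriction to the $K$-family $J(f)$. Thus $\Omega_r^q\le\Omega_K\,2^{q\Delta}$. □

For $Q\subseteq X$, let $b$ be a uniformly random monotone function $Q\to\{0,1\}$. Call $v\in Q$ *central* if both values of $b(v)$ have probability at least $1/12$. Let $Z(Q)$ be the set of central nodes, and let $w(Q)$ be the largest size of an antichain in $Q$.

Linial and Saks [16] proved that a nonempty $Q$ has a central node, with a better constant than $1/12$. We need a different statement: the central nodes account for a fixed fraction of the entropy of $b$, up to an error $O(w(Q))$.

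We use Shearer's inequality [3] in the following form. If $A$ and $W$ are independent random subsets of a finite set, and each element is in $W$ with probability at least $\alpha$, then $H(A\cap W\mid W)\ge\alpha H(A)$.

**Lemma 4.** *For every $Q\subseteq X$,* $\ \log\Omega_1(Z(Q))\ge\frac13\log\Omega_1(Q)-4w(Q)$.

**Proof.** Write $w=w(Q)$, and let $U=\{v\in Q:\Pr[b(v)=0]<1/12\}$. Take four independent copies of $b$. For the $j$th copy, let $D_j$ be its set of zeros in $U$, and let $A_j$ be the set of maximal nodes of $D_j$. Then $H(A_j)=H(b|_U)$. Put

$$W_j=U\setminus\bigcup_{i\ne j}D_i,\qquad Y_j=A_j\cap W_j,\qquad Y=(Y_1,\dots,Y_4).$$

Suppose $v'\in Y_i$, $v\in Y_j$ and $v'\le v$. Then $v'\in D_j$, so $i=j$, and hence $v'=v$. The sets $Y_j$ therefore partition an antichain of $Q$, which gives

$$H(Y)\le\log\Omega_1(Q)+2w.$$

The set $W_j$ is independent of $A_j$ and contains each node of $U$ with probability at least $3/4$. By Shearer's inequality, $H(Y_j)\ge\frac34H(b|_U)$. Moreover $H(Y_j\mid A_j)\le w$, since $Y_j\subseteq A_j$. As the $A_j$ are independent,

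$$H(Y)\ge I(Y;A_1,\dots,A_4)\ge\sum_{j}I(Y_j;A_j)\ge3H(b|_U)-4w.$$

Thus $H(b|_U)\le\frac13\log\Omega_1(Q)+2w$.

Reversing the order gives the same bound for $U'=\{v:\Pr[b(v)=1]<1/12\}$. The lemma now follows from

$$\log\Omega_1(Q)=H(b)\le H(b|_U)+H(b|_{U'})+\log\Omega_1(Z(Q)).\qquad\square$$

## 5. A matching lower bound for every dag

We keep $K$ and $\Delta$ as in Section 4. Our aim is to force regret of order $\psi(K)$ in $O(K\psi(K))$ trials.

A *probe* is specified by a chain $v_1<\dots<v_r$ in $X$ and signs $\sigma_1,\dots,\sigma_r\in\{\pm1\}$. Put $v_0=\mathtt s$ and take an $\mathtt s$–$\mathtt t$ path through the chain. The edges between $v_{i-1}$ and $v_i$ predict $\frac12+\frac{\sigma_i}4$, and the edges after $v_r$ predict $\frac12$. By (3), a monotone $x$ predicts

$$\tfrac12+\tfrac14\langle z,x\rangle\in\big[\tfrac14,\tfrac34\big],\qquad\text{where } z=\sum_{i=1}^r\sigma_i(\mathbf e_{v_i}-\mathbf e_{v_{i-1}}).$$

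Here $\mathbf e_v$ is the unit vector of $v$, and $\mathbf e_{\mathtt s}=0$.

Consider the following experiment on a set $S\subseteq X$.

1. Draw a monotone $x:S\to[0,1]$ from some distribution.
2. Independently draw $\tau$ probes, each with a chain from a fixed distribution on the chains of $S$ and with independent fair signs.
3. In trial $t$, present the $t$th probe and draw $y_t\in\{0,1\}$ with mean $p_t=\frac12+\frac14\langle z_t,x\rangle$.

Let $\mathcal S$ be the sequence of probes and outcomes, and let $\Lambda=\mathbb E[z_tz_t^\top]$, a matrix indexed by $S$. Part (a) below is the usual bound on cumulative risk by mutual information (see, e.g., [10]).

**Lemma 5.**

(a) *Every learner satisfies* $\ \mathbb E\sum_{t=1}^\tau\big[(\hat y_t-y_t)^2-(p_t-y_t)^2\big]\ge\frac18I(x;\mathcal S)$.

(b) *If $\Lambda$ is invertible, some function $\hat x$ of $\mathcal S$ satisfies* $\ \mathbb E[(\hat x-x)(\hat x-x)^\top]\preceq(4/\tau)\Lambda^{-1}$.

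**Proof.** (a) Let $\bar p_t\in[\frac14,\frac34]$ be the mean of $p_t$ given the earlier trials and the current probe. The left side equals $\sum_t\mathbb E(\hat y_t-p_t)^2$, which is at least $\sum_t\mathbb E(\bar p_t-p_t)^2$. By the chain rule, $I(x;\mathcal S)$ is the sum of the expected relative entropies between coins of bias $p_t$ and $\bar p_t$. Each relative entropy is at most

$$\frac{(p_t-\bar p_t)^2}{\bar p_t(1-\bar p_t)\ln2}\le8(p_t-\bar p_t)^2.$$

(b) Given $x$, the vectors $(4y_t-2)\Lambda^{-1}z_t$ are independent, with mean $x$ and second moment $4\Lambda^{-1}$. Let $\hat x$ be their average. □

The first adversary estimates nothing adaptively: it works with one fixed $K$-family.

**Lemma 6.** *There is $\tau\le137K\Delta$ with $\mathrm{Reg}_\tau(G)\ge\Delta/16$.*

**Proof.** Let $F$ be a $K$-family with $\log\Omega_K(F)=\Delta$, and let $d=|F|\le\Delta$. Let $\mathcal O$ be the polytope of monotone functions $F\to[0,1]$, and let $\mathrm{vol}$ be its volume.

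Let $h(v)\in\{0,\dots,K-1\}$ be one less than the largest size of a chain of $F$ ending at $v$. If $f:F\to\{0,\dots,K\}$ is monotone, then $f+h$ is strictly increasing. So the disjoint cubes $f+h+[0,1)^F$ lie in $2K\mathcal O$, and

$$2^\Delta\le(2K)^d\,\mathrm{vol}.\tag{5}$$

Following [4,12], choose a distribution on the chains of $F$ that maximizes $\sum_v\ln\mu_v$, where $\mu_v$ is the probability that the chain contains $v$. All $\mu_v$ are positive. Shifting probability toward a chain $C$ cannot increase the objective, so $\sum_{v\in C}1/\mu_v\le d$.

Thus, if node $v$ is given length $\ell_v=1/(d\mu_v)$, every chain has length at most 1. Let $\ell^*_v$ be the greatest length of a chain ending at $v$. For $v'<v$ we have $\ell^*_{v'}\le\ell^*_v-\ell_v$, so the box $\prod_v[\ell_v^*-\ell_v,\ell_v^*]$ lies in $\mathcal O$. Therefore

$$\prod_{v\in F}\mu_v\ge\frac1{d^d\,\mathrm{vol}}.\tag{6}$$

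Run the experiment with this distribution on chains and with $x$ uniform in $\mathcal O$. Let $\mu(v',v)$ be the probability that $v'$ immediately precedes $v$ in the chain with $\mathtt s$ prepended. Since the signs are independent,

$$\Lambda=\sum_{v'<v}\mu(v',v)(\mathbf e_v-\mathbf e_{v'})(\mathbf e_v-\mathbf e_{v'})^\top.$$

This is a weighted Laplacian on $F\cup\{\mathtt s\}$ with the row and column of $\mathtt s$ removed. By the matrix-tree theorem, $\det\Lambda$ is the total weight of the spanning trees. Each way of choosing a parent $v'<v$ for every $v\in F$ gives a different spanning tree. Hence

$$\det\Lambda\ge\prod_v\sum_{v'<v}\mu(v',v)=\prod_v\mu_v.\tag{7}$$

The differential entropy of $x$ is $\log\mathrm{vol}$. Its conditional entropy given $\mathcal S$ is at most the entropy of $x-\hat x$. By Lemma 5(b), this is at most the entropy of a Gaussian with covariance $(4/\tau)\Lambda^{-1}$. Using (7), (6) and (5) in turn,

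$$\begin{aligned}
I(x;\mathcal S)&\ge\log\mathrm{vol}+\tfrac12\log\det\Lambda+\tfrac d2\log\frac{\tau}{8\pi e}\\
&\ge\tfrac12\log\mathrm{vol}+\tfrac d2\log\frac{\tau}{8\pi ed}\\
&\ge\tfrac\Delta2+\tfrac d2\log\frac{\tau}{16\pi eKd}.
\end{aligned}$$

For $\tau=137Kd$ the last term is nonnegative. Since $x$ extends to a monotone function on $X$, it predicts as some mixture does. Lemma 5(a) completes the proof. □

When $\Delta$ is much smaller than $\psi(K)$, we use an adversary that moves from one chain to another.

**Lemma 7.** *If $\psi(K)>120\Delta$, there is $\tau\le615K\psi(K)$ with $\mathrm{Reg}_\tau(G)\ge\psi(K)/320$.*

**Proof.** Write $\psi=\psi(K)$, $k=\lfloor K/2\rfloor$ and $r=\lceil K/24\rceil$. Note that $k+1\le K$.

*Dividing the nodes into slabs.* A monotone $f:X\to\{0,\dots,K\}$ is determined by the monotone function $g=\lfloor f/2\rfloor$ and by $f\bmod2$. The latter is monotone on each level set of $g$. By averaging, some monotone $g:X\to\{0,\dots,k\}$ satisfies

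$$\sum_{j=0}^k\log\Omega_1(g^{-1}(j))\ge\psi-\psi(k)\ge\psi/2-\Delta>0.49\,\psi,\tag{8}$$

where the second inequality is Lemma 3(b). Fix this $g$ and call its level sets *slabs*. If $b:X\to\{0,1\}$ is monotone within each slab, then $x=(g+b)/K$ is a monotone function $X\to[0,1]$.

The adversary fixes $b$ gradually. When it sets $b(v)=0$, it also sets $b=0$ below $v$ in the same slab. When it sets $b(v)=1$, it also sets $b=1$ above $v$ in the same slab. Let $Q_j$ be the set of unset nodes of slab $j$. The valid completions on that slab are exactly the monotone functions $Q_j\to\{0,1\}$. Put

$$\Phi=\sum_j\log\Omega_1(Q_j).$$

Setting a central node of some $Q_j$ to either value decreases $\Phi$ by at most $\log12<4$.

*Finding a chain.* We claim that if $\Phi\ge\psi/4$, then some chain meets $r$ of the sets $Z(Q_j)$.

Let $r'$ be the largest number of these sets met by one chain. Choosing an antichain in each $Z(Q_j)$ gives an $r'$-family, and different choices give different families. Choosing a largest antichain in each $Q_j$ gives a $K$-family, so $\sum_jw(Q_j)\le\Delta$. By Lemmas 3(a) and 4,

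$$\psi(r')\ge\sum_j\log\Omega_1(Z(Q_j))\ge\Phi/3-4\Delta\ge\psi/12-4\Delta.$$

If $24r'\le K$, Lemma 3(b) gives $\psi(r')\le\psi/24+\Delta$. Together these inequalities imply $\psi\le120\Delta$, a contradiction. Thus $r'\ge r$, as claimed.

By (8) the claim applies at the start. A chain of $r\le K$ nodes is a $K$-family, so we also have $r\le\Delta<\psi/120$.

*One phase.* The adversary takes a chain $C:v_1<\dots<v_r$ of central nodes from distinct slabs. It sets $b(v_1),\dots,b(v_r)$ by independent fair coins. It then runs the experiment on $C$ with $x=(g+b)/K$, using $256K^2$ probes that all have chain $C$. We analyze the phase conditionally on everything that happened before it.

Let $M$ be the invertible matrix that maps $x|_C$ to the differences $x(v_i)-x(v_{i-1})$. Then $\Lambda=M^\top M$. By Lemma 5(b), each coordinate of $KM\hat x$ estimates the integer $K(x(v_i)-x(v_{i-1}))$ with mean squared error at most $1/64$.

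This integer has at most three possible values. By Chebyshev's inequality, rounding to the nearest one fails with probability at most $1/16$. By Fano's inequality, its entropy given $\mathcal S$ is less than $1/2$. The $r$ integers determine the $r$ fair coins, so $I(x|_C;\mathcal S)\ge r/2$. By Lemma 5(a), the learner's expected loss in the phase exceeds that of $x$ by at least $r/16$.

*All phases.* The adversary plays $\nu=\lceil\psi/(20r)\rceil$ phases. This is possible because, at the start of each phase,

$$\Phi>0.49\,\psi-4r(\nu-1)>\psi/4.$$

Afterwards it completes $b$ in any valid way. The resulting $x$ is a single mixture that agrees with all phases, so the expected regret is at least $\nu r/16\ge\psi/320$. Since $r<\psi/120$, we have $\nu\le\psi/(10r)\le2.4\psi/K$. The number of trials is $256K^2\nu\le615K\psi$. □

We can now prove the main result.

**Theorem 8.** *For every decision dag $G$ and every $T\ge1$,*

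$$2^{-22}B_T(G)\le\mathrm{Reg}_T(G)\le B_T(G).$$

**Proof.** The upper bound is Theorem 2. Let $K\ge1$ be the least integer with $K\psi(K)\ge T$. Apply Lemma 6 if $\psi(K)\le120\Delta$, and Lemma 7 otherwise. In either case some $\tau\le615K\psi(K)$ satisfies $\mathrm{Reg}_\tau(G)\ge\psi(K)/1920$. As $\lceil\tau/T\rceil\le616K\psi(K)/T$, inequality (2) gives

$$\mathrm{Reg}_T(G)\ge\frac{T}{616\cdot1920\,K}.$$

If $K\ge2$, minimality gives $\psi(K-1)<T/(K-1)\le2T/K$. If $K=1$, then $\psi(K-1)=0$. Taking $k=K-1$ in (1), we obtain $B_T(G)\le3T/K$. Finally, $3\cdot616\cdot1920<2^{22}$. □

Any formula for an order polynomial now yields a regret rate. For parallel paths with $n_1,n_2,\dots$ inner nodes, $\Omega_k=\prod_i\binom{n_i+k}{k}$, which gives the example of Section 1.

If the inner nodes form a directed $a\times a$ grid, the labelings are boxed plane partitions. MacMahon's formula gives

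$$\Omega_k=\prod_{i,j=1}^a\Big(1+\frac{k}{i+j-1}\Big),\qquad\text{so}\quad\psi(k)=\Theta\big(a^2\log(1+k/a)\big).$$

The minimax regret of the grid is therefore $\Theta(T)$ for $T\le a$, $\Theta(\sqrt{aT})$ for $a\le T\le a^3$, and $\Theta(a^2\log(1+T/a^3))$ for $T\ge a^3$.

## 6. An efficient algorithm for planar dags

In this section $G$ is planar in the sense of [21], that is, it is drawn without crossings and with $\mathtt s$ and $\mathtt t$ on the outer face. Takimoto and Warmuth construct a dual decision dag $G^{\mathrm D}$ whose nodes are the faces of $G$, with the outer face split in two. It has at most $m$ nodes, and its edges are identified with those of $G$. By Proposition 1 of [21], the prunings of $G$ are exactly the source–sink paths of $G^{\mathrm D}$.

The weights used in Section 3 do not factor over the edges, so the simulation of [21] does not apply to them. Instead we cover most nodes by a few paths. We learn the covered part of the mixture by multiplicative updates and the rest by least squares.

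For an integer $c\ge0$, choose $c$ $\mathtt s$–$\mathtt t$ paths that leave as few inner nodes uncovered as possible. This is a minimum cost flow problem. Let $d=d_c$ be the number of uncovered inner nodes, and let $E_0$ be the set of edges of the chosen paths. We use two kinds of *pieces*:

- each single edge of $E_0$;
- for each pair of distinct dual nodes joined by a dual path avoiding $E_0$, one fixed such path.

There are at most $m^2$ pieces. Each piece $\gamma$ is part of a pruning, so it meets $P_t$ in at most one edge. Let $\phi_{\gamma,t}$ be the prediction of that edge, or 0 if there is none.

For an uncovered node $v$ on $P_t$, let $z_t(v)$ be the prediction of the edge of $P_t$ entering $v$ minus that of the edge leaving $v$. For the other uncovered nodes put $z_t(v)=0$. Thus $z_t\in[-1,1]^d$.

**Lemma 9.** *For every mixture $x$ there are $a_\gamma\in[0,1]$ with $\sum_\gamma a_\gamma\le2c+1$, and $\delta\in[-1,1]^d$, such that in every trial*

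$$p_t(x)=\sum_\gamma a_\gamma\phi_{\gamma,t}+\langle\delta,z_t\rangle\qquad\text{and}\qquad\sum_\gamma a_\gamma\phi_{\gamma,t}\in[0,1].$$

*If $c=0$, the coefficients $a_\gamma$ do not depend on $x$.*

**Proof.** A pruning $R$ has at most $c$ edges in $E_0$. As a dual path, it consists of these edges and at most $c+1$ stretches avoiding $E_0$. Replace each stretch by the fixed piece with the same endpoints. Since $G^{\mathrm D}$ is acyclic, the result is again a dual path. It is therefore a pruning $R^*$, made of at most $2c+1$ disjoint pieces.

We have $R^*\cap E_0=R\cap E_0$. So $x_{R^*}$ and $x_R$ agree on all covered nodes.

For $x=\sum_Ru_Rx_R$, put $x^*=\sum_Ru_Rx_{R^*}$. Let $a_\gamma$ be the total weight of those $R$ for which $R^*$ uses the piece $\gamma$. Then $\sum_\gamma a_\gamma\phi_{\gamma,t}=p_t(x^*)\in[0,1]$. Let $\delta$ be the restriction of $x-x^*$ to the uncovered nodes. By (3), $p_t(x)-p_t(x^*)=\langle\delta,z_t\rangle$. If $c=0$, all the $R^*$ are the same piece. □

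Feeding the same linearized losses to separate learners for the two parts would give a regret term of order $\sqrt T$ for the uncovered nodes as well. To avoid this, we first remove from every sequence the part that least squares can forecast from $z_t$. This is an on-line form of Robinson's method for partially linear models [19].

Let $A_t=\mathrm{Id}+\sum_{i\le t}z_iz_i^\top$. For a real sequence $g$, define

$$\check g_t=z_t^\top A_t^{-1}\sum_{i<t}g_iz_i,\qquad\tilde g_t=g_t-\check g_t.$$

Here $\check g_t$ is the forecast of Vovk [23] and of Azoury and Warmuth [1]. The map $g\mapsto\tilde g$ is linear. The next lemma follows from their analysis, which we repeat because we need both forms of the bound.

**Lemma 10.** *For every $g$, $\ \sum_t\tilde g_t^2\le2\sum_tg_t^2$. If all $|g_t|\le1$ and $\delta\in[-1,1]^d$, then*

$$\sum_t\tilde g_t^2\le\sum_t\big(g_t-\langle\delta,z_t\rangle\big)^2+d+d\ln(1+T).$$

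**Proof.** Let $\beta_t=\sum_{i\le t}g_iz_i$ and $\lambda_t=z_t^\top A_t^{-1}z_t=1-\det A_{t-1}/\det A_t$. Then $0\le\lambda_t<1$ and $\sum_t\lambda_t\le\ln\det A_T\le d\ln(1+T)$.

The Sherman–Morrison formula gives $\beta_{t-1}^\top(A_{t-1}^{-1}-A_t^{-1})\beta_{t-1}=\check g_t^2/(1-\lambda_t)$. Hence

$$\beta_t^\top A_t^{-1}\beta_t-\beta_{t-1}^\top A_{t-1}^{-1}\beta_{t-1}\le-\check g_t^2+2g_t\check g_t+\lambda_tg_t^2=g_t^2-\tilde g_t^2+\lambda_tg_t^2.$$

Summing over $t$,

$$\sum_t\tilde g_t^2\le\Big(\sum_tg_t^2-\beta_T^\top A_T^{-1}\beta_T\Big)+\sum_t\lambda_tg_t^2.$$

This proves the first claim. The second follows because the expression in parentheses equals $\min_{\delta\in\mathbb R^d}\{\|\delta\|^2+\sum_t(g_t-\langle\delta,z_t\rangle)^2\}$. □

The residuals $\tilde\phi_{\gamma,t}$ need not lie in $[-1,1]$, but they are known before the learner predicts. We can therefore give each piece its own learning rate, as in [14], and use the linear multiplicative update of [2]. The algorithm is shown in Fig. 1.

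> Set $\varepsilon=1/m^2$.
>
> For each trial $t=1,\dots,T$:
>
> 1. Compute $\check y_t$, and compute $\tilde\phi_{\gamma,t}$ for all pieces $\gamma$.
> 2. For each $\gamma$, let $V_{\gamma,t}=1+\sum_{i\le t}\tilde\phi_{\gamma,i}^2$. Put $\eta_{\gamma,t}=2^{-j-2}$, where $j\ge0$ is least with $V_{\gamma,t}\le4^j$. If $t=1$ or this rate has just changed, reset $w_{\gamma,t}=\varepsilon$.
> 3. Let $q_t=\check y_t+\sum_\gamma w_{\gamma,t}\tilde\phi_{\gamma,t}$. Predict the point $\hat y_t$ of $[0,1]$ nearest to $q_t$.
> 4. Observe $y_t$ and put $\rho_t=2(\hat y_t-y_t)$.
> 5. Set $w_{\gamma,t+1}=w_{\gamma,t}\,(1-\eta_{\gamma,t}\rho_t\tilde\phi_{\gamma,t})$.

*Fig. 1. The algorithm for planar dags when $c\ge1$. When $c=0$, the weights are held at the known values $a_\gamma$.*

**Lemma 11.** *Let $c\ge1$. For every piece $\gamma$ and every $a\in[0,1]$,*

$$\sum_t\rho_t\tilde\phi_{\gamma,t}(w_{\gamma,t}-a)\le16\sqrt{V_{\gamma,T}}\,\big(\varepsilon+a\ln(1/\varepsilon)\big).$$

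**Proof.** Consider the trials in which the rate is $\eta=2^{-j-2}$, and write $\alpha_t=\eta\rho_t\tilde\phi_{\gamma,t}$. Over these trials $\sum\alpha_t^2\le1/4$, so in particular $|\alpha_t|\le1/2$.

Let $w>0$ be the weight after the last of these updates. Then $\sum\alpha_tw_{\gamma,t}=\varepsilon-w$. Since $\ln(1-\alpha)\ge-\alpha-\alpha^2$ for $|\alpha|\le1/2$, we also have $-\sum\alpha_t\le\ln(w/\varepsilon)+1/4$. Using $\ln w\le w-1$ and $a\le1$,

$$\sum\alpha_t(w_{\gamma,t}-a)\le\varepsilon-w+a\ln(w/\varepsilon)+a/4\le\varepsilon+a\ln(1/\varepsilon).$$

Divide by $\eta$ and sum over $j$. The largest $j$ used satisfies $2^j\le2\sqrt{V_{\gamma,T}}$, so the values $1/\eta$ sum to at most $16\sqrt{V_{\gamma,T}}$. □

To compare the result with $B_T(G)$ we use the theorem of Greene and Kleitman [8]. It states that the largest size of a $k$-family in $X$ equals the minimum of $\sum_C\min(|C|,k)$ over all partitions of $X$ into chains $C$.

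**Theorem 12.** *Let $G$ be planar and $0\le c\le\min(n,T)$. The algorithm of Fig. 1 uses $O(m^3)$ arithmetic operations per trial and has regret at most*

$$170\sqrt{cT}\,\ln m+d_c\big(1+\ln(1+T)\big).\tag{9}$$

*The value of $c$ that minimizes (9) can be found in polynomial time. With this value the regret is $O(\log m)\cdot\mathrm{Reg}_T(G)$.*

**Proof.** The algorithm maintains $A_t^{-1}$ and one vector in $\mathbb R^d$ for each piece and for the outcomes. This gives the time bound.

Fix a mixture $x$, and take $a_\gamma$ and $\delta$ from Lemma 9. Put

$$q_t^*=\check y_t+\sum_\gamma a_\gamma\tilde\phi_{\gamma,t},\qquad g_t=y_t-\sum_\gamma a_\gamma\phi_{\gamma,t}\in[-1,1].$$

By linearity, $y_t-q_t^*=\tilde g_t$. Lemma 10 gives

$$\sum_t(q_t^*-y_t)^2\le\sum_t(p_t(x)-y_t)^2+d+d\ln(1+T).\tag{10}$$

If $c=0$, then $q_t=q_t^*$, and (9) follows because clipping does not increase the loss.

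Suppose $c\ge1$. Clipping ensures $\rho_t(q_t-\hat y_t)\ge0$. By convexity,

$$(\hat y_t-y_t)^2-(q_t^*-y_t)^2\le\rho_t(q_t-q_t^*)=\sum_\gamma\rho_t\tilde\phi_{\gamma,t}(w_{\gamma,t}-a_\gamma).\tag{11}$$

Since $\phi_{\gamma,t}\in[0,1]$, Lemma 10 gives $V_{\gamma,T}\le1+2\sum_t\phi_{\gamma,t}\le3T$. By Lemma 9,

$$\sum_\gamma a_\gamma\le3c,\qquad\sum_\gamma a_\gamma V_{\gamma,T}\le3c+2T\le5T.$$

The Cauchy–Schwarz inequality then gives $\sum_\gamma a_\gamma\sqrt{V_{\gamma,T}}\le4\sqrt{cT}$. By Lemma 11, the sum of (11) over all trials is at most

$$16\sqrt{3T}+128\sqrt{cT}\,\ln m\le170\sqrt{cT}\,\ln m.$$

Together with (10), this proves (9).

The best $c$ is found by computing $d_0,\dots,d_{\min(n,T)}$. By Theorem 8, it remains to show that its regret is $O(\log m)\,B_T(G)$. Let $k$ attain the minimum in (1). If $k=0$, the regret is at most $T=B_T(G)$, so assume $k\ge1$.

First suppose $T\le m^4$. Take an optimal chain partition in the Greene–Kleitman theorem, and let $c$ be the number of its chains with at least $k$ nodes. Extend these chains to paths. A largest $k$-family then has at least $ck+d_c$ nodes, so Lemma 3(a) with $K=k$ gives

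$$ck+d_c\le\psi(k)\le B_T(G)\le T.$$

In particular $c\le\min(n,T)$. Moreover $\sqrt{cT}\le(ck+T/k)/2\le B_T(G)$. Since $\ln(1+T)=O(\log m)$, the bound (9) is $O(\log m)\,B_T(G)$.

Now suppose $T>m^4$. If $k+1\le\sqrt T$, then $B_T(G)\ge\sqrt T\ge\frac n4\log T$. Otherwise, counting the labelings that are nondecreasing along one topological order gives

$$\Omega_k\ge\binom{n+k}{n}\ge(\sqrt T/n)^n\ge T^{n/4}.$$

In both cases $B_T(G)\ge\frac n4\log T$, so (9) with $c=0$ is $O(B_T(G))$. □

## 7. Concluding remarks

We have shown that the order polynomial of a decision dag determines the cost of competing with mixtures of its prunings, at every horizon and up to a universal constant. We made no attempt to optimize the constant.

The result depends on the graph structure. It fails for the general set systems of the specialist framework [6,21], in which one assumes only that each pruning meets each path once. For example, take the paths $\{e_i,e_i'\}$ and the prunings $\{e_j\}\cup\{e_i':i\ne j\}$, for $1\le i,j\le N$. Each trial involves one coordinate of the mixture, so projected gradient descent has regret $O(\sqrt T)$ for every $N$. The analogue of (1), however, equals $T$ once $N\ge2^T$.

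Our efficient algorithm needs planarity and loses a factor $O(\log m)$. We do not know whether the rate of Theorem 8 can be attained in polynomial time. The corresponding rate for the relative-entropy loss also remains to be found, since the sampling argument of Section 3 does not apply to that loss near the ends of $[0,1]$.

## References

[1] K.S. Azoury, M.K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, Mach. Learning 43 (2001) 211–246.

[2] N. Cesa-Bianchi, Y. Mansour, G. Stoltz, Improved second-order bounds for prediction with expert advice, Mach. Learning 66 (2007) 321–352.

[3] F.R.K. Chung, R.L. Graham, P. Frankl, J.B. Shearer, Some intersection theorems for ordered sets and graphs, J. Combin. Theory Ser. A 43 (1986) 23–37.

[4] I. Csiszár, J. Körner, L. Lovász, K. Marton, G. Simonyi, Entropy splitting for antiblocking corners and perfect graphs, Combinatorica 10 (1990) 27–40.

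[5] Z. Fan, A. Maiti, K. Jamieson, L.J. Ratliff, G. Farina, On the universal near optimality of Hedge in combinatorial settings, arXiv:2510.17099, 2025.

[6] Y. Freund, R.E. Schapire, Y. Singer, M.K. Warmuth, Using and combining predictors that specialize, in: Proc. 29th ACM Symp. on Theory of Computing, 1997, pp. 334–343.

[7] S. Gerchinovitz, J.Y. Yu, Adaptive and optimal online linear regression on $\ell^1$-balls, Theoret. Comput. Sci. 519 (2014) 4–28.

[8] C. Greene, D.J. Kleitman, The structure of Sperner $k$-families, J. Combin. Theory Ser. A 20 (1976) 41–68.

[9] Q. Han, T. Wang, S. Chatterjee, R.J. Samworth, Isotonic regression in general dimensions, Ann. Statist. 47 (2019) 2440–2471.

[10] D. Haussler, M. Opper, Mutual information, metric entropy and cumulative relative entropy risk, Ann. Statist. 25 (1997) 2451–2492.

[11] D.P. Helmbold, R.E. Schapire, Predicting nearly as well as the best pruning of a decision tree, Mach. Learning 27 (1997) 51–68.

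[12] J. Kahn, J.H. Kim, Entropy and sorting, J. Comput. System Sci. 51 (1995) 390–399.

[13] J. Kivinen, M.K. Warmuth, Exponentiated gradient versus gradient descent for linear predictors, Inform. Comput. 132 (1997) 1–63.

[14] W. Kotłowski, Scale-invariant unconstrained online learning, in: Proc. 28th Conf. on Algorithmic Learning Theory, 2017.

[15] W. Kotłowski, W.M. Koolen, A. Malek, Online isotonic regression, in: Proc. 29th Conf. on Learning Theory, 2016; arXiv:1603.04190.

[16] N. Linial, M. Saks, Every poset has a central element, J. Combin. Theory Ser. A 40 (1985) 195–210.

[17] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[18] A. Rakhlin, K. Sridharan, Online non-parametric regression, in: Proc. 27th Conf. on Learning Theory, 2014.

[19] P.M. Robinson, Root-$N$-consistent semiparametric regression, Econometrica 56 (1988) 931–954.

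[20] R.P. Stanley, Two poset polytopes, Discrete Comput. Geom. 1 (1986) 9–23.

[21] E. Takimoto, M.K. Warmuth, Predicting nearly as well as the best pruning of a planar decision graph, Theoret. Comput. Sci. 288 (2002) 217–235.

[22] V. Vovk, Aggregating strategies, in: Proc. 3rd Workshop on Computational Learning Theory, 1990, pp. 371–383.

[23] V. Vovk, Competitive on-line statistics, Internat. Statist. Rev. 69 (2001) 213–248.
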